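\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{Optimal error constants for block signal recovery via $l_2/l_1$-minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Huang, Wang, Wang and Zhang proved that $l_2/l_1$-minimization is stable when the block restricted isometry constant satisfies $\delta_{ts|\I}<t/(4-t)$, $0<t<4/3$. Their error bound has a noise term and a term for the distance from block sparsity. Under the same condition, we lower both constants. For $t\le1$ the two new constants are simultaneously optimal, apart from a factor $1+2/(ts)^3$ in the second one at finitely many odd orders $ts$. For $1<t\le4/3$ the same is true when $\delta_{ts|\I}\le t/(5-t)$. In the remaining range the second constant is still optimal, and the first, which diverges at the threshold, exceeds the optimum by less than $0.83$. The noise constant is smaller than any that the usual cone argument can give. The proof constructs a dual certificate as a fixed point and compares it with the residual of the minimizer.
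\end{quote}

{\bf AMS Classification(2020)}:~~94A12, 90C25, 15A60

\section{Introduction}

Compressed sensing seeks to estimate a signal $x\in\R^N$ from
\[
b=\Phi x+\xi,\qquad \|\xi\|_2\le\rho,
\]
where $\Phi\in\R^{M\times N}$ typically has far fewer rows than columns. In the block model, $x$ is cut into consecutive pieces $x[1],\dots,x[l]$ with lengths $\I=\{d_1,\dots,d_l\}$, and it is called block $s$-sparse if at most $s$ pieces are nonzero. Let $\Phi[i]$ be the corresponding groups of columns, and let $\|x\|_{2,\I}=\sum_i\|x[i]\|_2$. The standard convex estimator is a solution $x^*$ of
\begin{align}\label{P}
\min_{x'}\|x'\|_{2,\I},~\mbox{subject to}~\|\Phi x'-b\|_2\le\rho .
\end{align}
We write $x_{-\max(s)}$ for what remains of $x$ when its $s$ blocks of largest Euclidean norm are erased. The following notion is due to Eldar and Mishali \cite{EM}.

\begin{definition}
The block restricted isometry constant $\delta_{k|\I}$ of $\Phi$ is the least $\delta\ge0$ such that $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ for all block $k$-sparse $x$.
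\end{definition}

Recovery by (\ref{P}) was established under $\delta_{2s|\I}<\sqrt2-1$ in \cite{EM}, under $\delta_{2s|\I}<0.4931$ or $\delta_{s|\I}<0.307$ by Lin and Li \cite{LL}, and under $\delta_{2s|\I}<0.6246$ by Gao and Ma \cite{GM}. For blocks of length one, the sharp threshold at order $ts$ is $\sqrt{(t-1)/t}$ when $t\ge4/3$ (Cai and Zhang \cite{CZ}) and $t/(4-t)$ when $t<4/3$ (Zhang and Li \cite{ZL}). Li and Chen \cite{LC} extended the first of these to blocks, and Huang, Wang, Wang and Zhang \cite{HWWZ} extended the second. Ranjan and Vidyasagar \cite{RV} derived robust null space properties from the first condition, and R.~Y.~Zhang \cite{Z} recently reached both thresholds for the Lasso. The thresholds being settled, our purpose is to find how large the error can be below them.

Throughout, $s$ and $k=ts\ge2$ are integers, $0<t\le4/3$ and $0<\delta<t/(4-t)$. Put
\[
\kappa=\frac{2\delta}{1+\delta},\qquad\theta=\frac{\kappa}{t},\qquad\eta=1-2\theta,\qquad\bar\theta=\max\{\theta,\kappa\}.
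\]
The restriction on $\delta$ says exactly that $0<\theta<1/2$. In this notation, Theorem 1.1 of \cite{HWWZ} states that, for $t<4/3$, the condition $\delta_{ts|\I}\le\delta$ implies
\begin{align}\label{old}
\|x^*-x\|_2\le\frac{2\sqrt2\max\{1,t^{-1/2}\}}{\eta\sqrt{1+\delta}}\,\rho+\bigg(\frac{1+2\theta}{\sqrt2\,\eta}+2\sqrt{\frac\theta\eta}\bigg)\frac{\|x_{-\max(s)}\|_{2,\I}}{\sqrt s}.
\end{align}
To state our result, set
\[
p_0=\sqrt{\frac{\theta}{1-\theta}},\qquad p=\sqrt{\frac{\bar\theta}{1-\bar\theta}},\qquad q=\frac{2\sqrt{\theta(1-\theta)}}{\eta}=p_0+\frac{p_0}{\eta}.
\]
Then $p_0\le p\le\sqrt2p_0<q$, and $p=p_0$ for $t\le1$. Define
\begin{align}\label{K}
K(p,q)=\sup_{\substack{\alpha,\beta\ge0\\ \alpha+\beta<\pi/2}}2\cos(\alpha+\beta)\sqrt{1+\big(p\cos\beta+(q-p)\sin\beta\tan\alpha\big)^2}.
\end{align}
Finally, let $\chi=1$ if $k$ is even or $k\theta\ge1$, and $\chi=1+2/k^3$ otherwise.

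\begin{theorem}\label{main}
Assume that $\delta_{ts|\I}\le\delta<t/(4-t)$. For every $x\in\R^N$ and every $\xi$ with $\|\xi\|_2\le\rho$, each solution $x^*$ of (\ref{P}) satisfies
\begin{align}\label{new}
\|x^*-x\|_2\le\frac{K(p,q)}{\sqrt{1+\delta}}\,\rho+\chi\,\frac{2\sqrt\theta}{\eta}\,\frac{\|x_{-\max(s)}\|_{2,\I}}{\sqrt s}.
\end{align}
\end{theorem}

As in the proof in \cite{HWWZ}, a nonintegral order is treated by passing to $\lceil ts\rceil$, provided that this does not exceed $4s/3$. The next two remarks are proved in the Appendix.

\begin{remark}\label{r1}
Both constants in (\ref{new}) are strictly smaller than those in (\ref{old}), for all $s,t,\delta$. With $\gamma_*=((\sqrt5-1)/2)^{5/2}=0.3002\ldots$, one has
\begin{align}\label{sandwich}
\gamma_*(q-p)\le K(p,q)\le2\sqrt{1+p^2}+\gamma_*(q-p).
\end{align}
Thus $\eta K(p,q)\to\gamma_*$ as $\delta\uparrow t/(4-t)$. In this limit the noise constant of (\ref{old}) is divided by more than $9.4\max\{1,t^{-1/2}\}$.
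\end{remark}

\begin{remark}\label{r2}
The cone and null space arguments of \cite{CZ,HWWZ,LC,RV,ZL} use only that $x^*$ is feasible and that $\|x^*\|_{2,\I}\le\|x\|_{2,\I}$. A bound that holds for all such points and all $s$ has noise constant at least $2/(\eta\sqrt{1+\delta})$. In contrast, $K(p,q)<2/\eta$ always. Hence (\ref{new}) cannot be obtained by refining those arguments, even for blocks of length one.
\end{remark}

For most admissible $\delta$ the supremum in (\ref{K}) has a simple value.

\begin{corollary}\label{cor}
If $\delta\le t/(5-t)$, then $K(p,q)=2\sqrt{1+p^2}$, and (\ref{new}) becomes
\[
\|x^*-x\|_2\le\frac{2\rho}{\sqrt{1-\max\{1,2/t-1\}\,\delta}}+\chi\,\frac{2\sqrt\theta}{\eta}\,\frac{\|x_{-\max(s)}\|_{2,\I}}{\sqrt s}.
\]
\end{corollary}

For example, when $\delta_{s|\I}\le1/4$ the two constants are about $2.31$ and $6.32$, against $12.65$ and $9.19$ in (\ref{old}). Our second theorem gives the lower bounds.

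\begin{theorem}\label{sharp}
Fix a rational $t\in(0,4/3]$, a number $0<\delta<t/(4-t)$ and a block length $d$. Suppose that
\[
\|x^*-x\|_2\le C_1\rho+C_2\|x_{-\max(s)}\|_{2,\I}/\sqrt s
\]
holds for all sufficiently large $s$ with $ts$ an integer, all $\Phi$ with $M<N$, blocks of length $d$ and $\delta_{ts|\I}\le\delta$, and all $x,\xi,\rho,x^*$ as above. Then
\[
C_1\ge\frac{\max\{K(p_0,q),\,2\sqrt{1+p^2}\}}{\sqrt{1+\delta}},\qquad C_2\ge\frac{2\sqrt\theta}{\eta}.
\]
\end{theorem}

\begin{remark}
Since $\chi=1$ for large $s$, the second constant in (\ref{new}) is optimal, in the sense of Theorem \ref{sharp}, for all $t$ and $\delta$. The first is optimal if $t\le1$ or $\delta\le t/(5-t)$. In the remaining case we do not determine the optimal value exactly. However, the coefficient of $p$ inside the square in (\ref{K}) is $\cos(\alpha+\beta)/\cos\alpha\in[0,1]$, so $K(p,q)-K(p_0,q)\le2(p-p_0)<2(\sqrt2-1)<0.83$.
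\end{remark}

Section 2 constructs the dual certificate on which the upper bound rests. Section 3 proves the theorems and the corollary, and Section 4 concludes.

\section{Auxiliary lemmas}

In this section vectors lie in $\R^l$, and inequalities between them are coordinatewise. Write $a_\pm=\max\{\pm a,0\}$. Let $\one_J$ be the indicator vector of $J$, let $u_J$ agree with $u$ on $J$ and vanish elsewhere, and let $u(J)=\sum_{a\in J}u_a$. The Euclidean norm of the $i$ largest entries of $w\ge0$ is denoted by $\|w\|_{[i]}$.

Fix a partition $\{1,\dots,l\}=S\cup T$ with $|S|=s$ and $|T|\ge k$. Fix also a matrix $A$ with $l$ columns such that $Q=I-A^TA$ satisfies
\begin{align}\label{Q}
0\le\ip{Qw}{w}\le\kappa\|w\|_2^2\qquad\mbox{for all $k$-sparse }w.
\end{align}
Note that $Q$ need not be positive semidefinite.

The first lemma takes the place of the sparse representation of a polytope in \cite{CZ}. Its random procedure is the pivotal method of Deville and Till\'e \cite{DT}, and the use of convexity along two coordinates is familiar from pipage rounding \cite{AS}. The quantity $\|Y\|_2$ is the $i$-support norm of \cite{AFS}.

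\begin{lemma}\label{round}
Let $f\ge0$ and let $1\le i\le l$. There are $w\ge0$ and a finitely valued random $i$-sparse vector $Y$, supported in the support of $f$, such that
\[
\E Y=f,\qquad\E\ip{QY}{Y}\ge\ip{Qf}{f},\qquad\|Y\|_2^2=\|w\|_{[i]}^2=\ip wf .
\]
If $i\le s$, then also $\|Y\|_2\le\sqrt{s/i}\,\big(\|f\|_2+\|f_T\|_1/\sqrt s\big)$.
\end{lemma}

\begin{proof}
If $f$ is $i$-sparse, take $Y=w=f$. Otherwise choose $c>0$, by continuity, with $\sum_a\min\{f_a/c,1\}=i$, and put $w_a=\max\{f_a,c\}$. Start with $Y=f$. While two coordinates of $Y$ lie in $(0,c)$, transfer mass between them until one reaches $0$ or $c$, choosing the direction at random so that the mean change is zero. The change is $2$-sparse, so by (\ref{Q}) the expectation of $\ip{QY}{Y}$ does not decrease.

Each step preserves $\sum_a\min\{Y_a/c,1\}=i$. Hence the process ends with no coordinate in $(0,c)$ and with exactly $i$ nonzero coordinates. These agree with $w$ and carry its $i$ largest values. Thus $\|Y\|_2^2=\|w\|_{[i]}^2=\ip wY$, and taking expectations gives the stated identity.

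Suppose $i\le s$, and let $S_0$ index the $s$ largest entries of $f$. Then $\|w_{S_0}\|_2\le\sqrt{s/i}\,\|w\|_{[i]}$, and $w_a\le\|w\|_{[i]}/\sqrt i$ off $S_0$. Also $\|f_{S_0^c}\|_1\le\|f_T\|_1$. Inserting these bounds in $\|w\|_{[i]}^2=\ip wf$ proves the last assertion.
\end{proof}

Now fix $\omega\ge0$ with $\|\omega\|_{[k]}^2\le\kappa$. For $u\ne0$ define
\[
B=\frac{\|u_T\|_1}{\sqrt s},\qquad L=B+\sqrt{B^2+\|u\|_2^2},
\]
so that $L^2=\|u\|_2^2+2LB$ and $L\ge B+\|u\|_2$. We use the normalized quantities
\[
P=\frac{\ip{Qu}{u}}{L^2},\qquad F=\frac{\ip\omega u}{L},\qquad y=\frac{\sqrt s\,Qu}{L},\qquad z=\sqrt s\,\omega .
\]
Put $k_1=(k-s)_+$ and $k_2=\lfloor k/2\rfloor$, and note that $k_1\le k/4\le k_2$. The next lemma splits the order $k$ between two sets of coordinates, in the spirit of \cite{ZL}.

\begin{lemma}\label{test}
Let $u\ge0$ be nonzero, $J\subset T$ and $j=|J|$. Then
\begin{align}
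sP+2y(J)&\le\kappa(s+j)&&(j\le k-s),\label{y1}\\
(k-2j)P+2y(J)&\le k\theta&&(k_1\le j\le k_2),\label{y2}\\
4(k-j)\,y(J)&\le k^2\theta&&(j=k_2),\label{y3}\\
sF+z(J)&\le\sqrt\kappa\,(s+j/2)&&(j\le k-s),\label{z1}\\
(k-j)F+z(J)&\le k\sqrt\theta&&(k_1\le j<k).\label{z2}
\end{align}
\end{lemma}

\begin{proof}
Let $1\le i\le s$ with $i+j\le k$, and apply Lemma \ref{round} to $f=u_{J^c}$. With $B'=\|f_T\|_1/\sqrt s$ we have $2\|f\|_2+B'\le2L$, and hence $\|Y\|_2^2\le(s/i)(\|f\|_2^2+2LB')$. Set $U=Y+u_J$ and $Z=U+(L\sqrt s/i)\one_J$. Then
\[
\|Z\|_2^2=\|Y\|_2^2+\|u_J\|_2^2+\frac{2sL(B-B')}{i}+\frac{sjL^2}{i^2}\le\frac{s(i+j)L^2}{i^2}.
\]
The vectors $U$ and $Z$ are supported in a common set of at most $k$ indices. Therefore $\ip\omega Z\le\sqrt\kappa\|Z\|_2$. Expanding $\ip{Q(\gamma Z-U)}{\gamma Z-U}\ge0$ and using (\ref{Q}) for $Z$ also gives
\[
(2\gamma-1)\ip{QU}{U}+\frac{2\gamma L\sqrt s}{i}\ip{QU}{\one_J}\le\gamma^2\kappa\|Z\|_2^2 .
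\]
We have $\E U=u$, $\E\ip{QU}{U}\ge\ip{Qu}{u}$ and $\kappa s=k\theta$. Taking expectations, we obtain for $\gamma\ge1/2$
\[
iF+z(J)\le\sqrt{k\theta(i+j)},\qquad(2\gamma-1)i^2P+2\gamma i\,y(J)\le\gamma^2k\theta(i+j).
\]
The choice $i=s$, $\gamma=1$ gives (\ref{y1}) and (\ref{z1}). The choice $i=k-j$ gives (\ref{z2}), and it gives (\ref{y2}) and (\ref{y3}) with $\gamma=i/k$ and $\gamma=1/2$, respectively.
\end{proof}

Let $y_{(1)}\ge y_{(2)}\ge\cdots$ and $z_{(1)}\ge z_{(2)}\ge\cdots$ be the entries of $y$ and $z$ on $T$, with $y_{(0)}=z_{(0)}=+\infty$. Define two thresholds and the excesses over them by
\begin{align*}
R&=\max\big\{\kappa/2,\ \min\{\theta,y_{(k_1)}\},\ y_{(k_2)}\big\},&\epsilon_1&=\frac1s\sum_{a\in T}(y_a-R)_+,\\
\tau&=\max\big\{\sqrt\kappa/2,\ \min\{\sqrt\theta,z_{(k_1)}\}\big\},&\epsilon_2&=\frac1s\sum_{a\in T}(z_a-\tau)_+ .
\end{align*}
Here $\kappa/2<\theta$ and $\sqrt\kappa/2<\sqrt\theta$. Condition (\ref{Q}) allows single entries of $y$ to lie far above $R$. The next lemma shows that any such excess forces $P$ to decrease, and likewise for $z$ and $F$.

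\begin{lemma}\label{excess}
For nonzero $u\ge0$,
\begin{align}
P+2\epsilon_1&\le\min\big\{\bar\theta,\ 2\theta-R-(k-2)(R-\theta)_+\big\},\label{e1}\\
F+\epsilon_2&\le\min\big\{\bar\theta^{1/2},\ 2\sqrt\theta-\tau\big\},\qquad\epsilon_2\le\sqrt\theta.\label{e2}
\end{align}
Moreover, $R\le\theta$ if $k$ is even, and $R\le\theta+\theta/(k^2-1)$ if $k$ is odd.
\end{lemma}

\begin{proof}
First suppose $y_{(k_1)}<\kappa/2$. Then $k>s$ and $R=\kappa/2$. Applying (\ref{y1}) to $J=\{a\in T:y_a>R\}$ gives $P+2\epsilon_1\le\kappa$, and $\kappa\le2\theta-R$ because $t\le4/3$.

Otherwise $y_{(k_2)}\le R\le y_{(k_1)}$. For some $j\in[k_1,k_2]$, the set $J$ indexing the $j$ largest entries of $y$ on $T$ then satisfies $y(J)=jR+s\epsilon_1$. By (\ref{y2}),
\begin{align}\label{star}
(k-2j)(P-\theta)+2s\epsilon_1\le2j(\theta-R),\qquad0\le k-2j\le s.
\end{align}
There are three cases.

If $R<\theta$, then $k>s$, $R=y_{(k_1)}$, and we can take $j=k-s$. Since $R\ge t\theta/2$ and $t\le4/3$,
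\[
P+2\epsilon_1-\theta\le\frac{2(t-1)}{2-t}(\theta-R)\le\min\{(t-1)\theta,\ \theta-R\}.
\]

If $R=\theta$, then (\ref{y2}) for the $k_1$ largest entries gives $P\le\theta$. Now (\ref{star}) yields $2\epsilon_1\le\theta-P$.

If $R>\theta$, then $R=y_{(k_2)}$ and we can take $j=k_2$. For even $k$ this contradicts (\ref{star}). For odd $k$ it gives $P+2\epsilon_1\le\theta-(k-1)(R-\theta)$, while (\ref{y3}) gives $R\le k^2\theta/(k^2-1)$. This proves (\ref{e1}) and the bounds on $R$.

We turn to $z$. If $\tau<\sqrt\theta$, then $k>s$ and $z_{(k_1)}\le\tau$, so (\ref{z1}) with $J=\{a\in T:z_a>\tau\}$ gives $F+\epsilon_2\le\sqrt\kappa$. When $\tau=\sqrt\kappa/2$, this is at most $2\sqrt\theta-\tau$. Otherwise $\tau=z_{(k_1)}$, and (\ref{z2}) for the $k_1$ largest entries gives
\[
F+\epsilon_2\le\sqrt\theta+(t-1)(\sqrt\theta-\tau)\le2\sqrt\theta-\tau .
\]
If $\tau=\sqrt\theta$, then $z_{(k_1)}\ge\tau$. Fewer than $k$ entries exceed $\tau$, because $\|z\|_{[k]}^2\le k\theta$. Thus (\ref{z2}) gives $s\epsilon_2\le(k-j)(\sqrt\theta-F)$ for some $j$ with $1\le k-j\le s$, and so $F+\epsilon_2\le\sqrt\theta$.

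In both cases fewer than $k$ entries of $z$ on $T$ exceed $\tau$. Since $(z_a-\tau)_+\le z_a^2/(4\tau)$, we get $\epsilon_2\le\kappa/(4\tau)\le\sqrt\theta$.
\end{proof}

The following lemma is the main step. Dual certificates were first derived from restricted isometry by Cand\`es and Tao \cite{CT}. Here the certificate also dominates $\omega$, and it obeys three bounds at once. We use Schaefer's theorem \cite[Theorem 11.3]{GT}: a continuous map $\Psi:\R^l\to\R^l$ has a fixed point if the solutions of $u=\lambda\Psi(u)$, $0\le\lambda\le1$, form a bounded set. Put $\mu_0=\sqrt\theta/\eta$.

\begin{lemma}\label{cert}
Let $g_a\ge-1$ on $S$ and $g_a=1$ on $T$. There are $u\ge0$ and $\mu>0$ such that
\begin{align}\label{slack}
A^TAu\ge\omega-\frac{\mu g}{\sqrt s},\qquad\|Au\|_2^2=\ip\omega u-\frac{\mu\ip gu}{\sqrt s},
\end{align}
and
\begin{enumerate}
\item[(i)] $\mu\le\chi\mu_0$;
\item[(ii)] $\|Au\|_2\le q$;
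\item[(iii)] if $\|Au\|_2>p$, then $\ip\omega u\le p\|Au\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\mu=\mu(u)=LR+\tau$, with $\mu(0)=\tau$. This is continuous on $\R^l$, since $LR$ is formed from multiples of $L$ and of the entries of $Qu$ by taking maxima and minima. Define
\[
\Psi(u)=\big(Qu+\omega-\mu(u)g/\sqrt s\big)_+ .
\]
Suppose that $u=\lambda\Psi(u)\ne0$ with $0\le\lambda\le1$. Then $u\ge0$, and on its support $u\le Qu+\omega-\mu g/\sqrt s$. Summing over the part of the support in $T$ gives
\begin{align}\label{B}
B\le L\epsilon_1+\epsilon_2 .
\end{align}
Taking the inner product with $u$ instead, and using $-\ip gu/\sqrt s\le\|u\|_2-B\le L-2B$, gives
\begin{align*}
L^2=\|u\|_2^2+2LB&\le PL^2+FL+\mu L+2(L-\mu)B\\
&\le(P+2\epsilon_1)L^2+(F+\epsilon_2)L+\mu L+(L-2\mu)_+\epsilon_2 .
\end{align*}
The second step uses (\ref{B}) and $2(L-\mu)_+\le\min\{2L,\,L+(L-2\mu)_+\}$. Put $\Delta=(\theta-R)L$ and $D=L-2\mu_0$, so that $\mu=\theta L-\Delta+\tau$. Dividing by $L$ and applying Lemma \ref{excess}, we find
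\begin{align}\label{key}
\eta D+(k-2)\Delta_-\le\frac{(L-2\mu)_+}{L}\,\epsilon_2 .
\end{align}
In particular $\eta D\le\sqrt\theta$, so $\|u\|_2\le L\le3\mu_0$. Hence $\Psi$ has a fixed point $u$, and $u=\Psi(u)$ implies (\ref{slack}). If $u=0$, then $\mu\le\sqrt\theta$ and (i)--(iii) are clear. Assume $u\ne0$, so that (\ref{B}) and (\ref{key}) hold.

(i) Suppose first that $L>2\mu$. If $\mu>\mu_0$, then $0<L-2\mu<D$, and (\ref{key}) gives $\eta L\le\epsilon_2\le\sqrt\theta$. This contradicts $L>2\mu_0$.

Suppose next that $L\le2\mu$. Then $\eta D\le-(k-2)\Delta_-\le0$. As $2\theta\mu_0+\sqrt\theta=\mu_0$, it follows that
\[
\mu\le\mu_0+\theta D+\Delta_-\le\mu_0+\frac{1-k\theta}{\eta}\Delta_- .
\]
This is at most $\mu_0$ if $k$ is even or $k\theta\ge1$. Otherwise $k\ge3$ and $\eta>(k-2)/k$. Also $\Delta_-\le2\theta\mu_0/(k^2-1)$ and $\theta(1-k\theta)\le1/(4k)$. Consequently
\[
\frac{\mu}{\mu_0}\le1+\frac1{2(k-2)(k^2-1)}\le1+\frac2{k^3}.
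\]

(ii) We claim that $D\le\Delta+\epsilon_2$. Since $L-2\mu\le\eta L+2\Delta_+$, (\ref{key}) implies
\[
\eta D+(k-2)\Delta_-\le\eta\epsilon_2+2\epsilon_2\Delta_+/L .
\]
If $\Delta<0$, then $k-2\ge1>\eta$ and the claim follows. If $\Delta\ge0$, we may assume $D>0$. Then $2\epsilon_2\le2\sqrt\theta<\eta L$, and the claim follows again. By (\ref{slack}), (\ref{e2}) and the claim,
\begin{align*}
\|Au\|_2^2\le L(F+\mu)&\le L\big(2\sqrt\theta+\theta L-\Delta-\epsilon_2\big)\\
&\le(1-\theta)(2\mu_0+D)(2\mu_0-D)\le4(1-\theta)\mu_0^2=q^2 .
\end{align*}

(iii) Let $W=\ip\omega u$. If $W\le p^2$ there is nothing to prove. Otherwise $p^2<W\le\bar\theta^{1/2}L$ by (\ref{e2}), and therefore
\[
2L\epsilon_2\le2\big(\bar\theta^{1/2}L-W\big)\le\frac{\bar\theta L^2-W^2}{W}\le\frac{\bar\theta L^2-W^2}{p^2}.
\]
By (\ref{e1}) we also have $2L^2\epsilon_1\le\bar\theta L^2-\ip{Qu}u$. Add these two inequalities and use (\ref{B}) and $\bar\theta(1+p^{-2})=1$. The result is
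\[
W^2/p^2\le L^2-2LB-\ip{Qu}u=\|Au\|_2^2 .\qedhere
\]
\end{proof}

The last lemma explains the form of $K(p,q)$.

\begin{lemma}\label{geom}
Let $0<c\le1$, and let $a,v,r$ be vectors in a Euclidean space with $\|a\|_2=1$, $\|v\|_2\le q$ and $\ip ra\le-c\|r\|_2$. Assume that $\ip{v+r}v\le p\|v\|_2$ if $\|v\|_2>p$. Then
\[
2c\sqrt{1+\ip{v+r}a_+^2}\le K(p,q).
\]
\end{lemma}

\begin{proof}
The choice $\alpha=\beta=0$ shows that $K(p,q)\ge2\sqrt{1+p^2}$, so we may assume $\ip{v+r}a>p$. Then $m=\|v\|_2>p$, and $\ip{-r}v\ge m(m-p)>0$. The angle $\alpha$ between $-r$ and $v$ is thus less than $\pi/2$, and $\|r\|_2\ge(m-p)/\cos\alpha$.

Write the angle between $-r$ and $a$ as $\alpha+\beta$, so that $\cos(\alpha+\beta)\ge c$. The angle between $v$ and $a$ is at least $|\beta|$. Hence
\[
\ip{v+r}a\le m\cos\beta-(m-p)\frac{\cos(\alpha+\beta)}{\cos\alpha}=p\cos\beta+(m-p)\sin\beta\tan\alpha .
\]
The left side exceeds $p$, which forces $\beta>0$. Since $m\le q$, the assertion follows from (\ref{K}).
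\end{proof}

\section{Proofs of main results}

\noindent\textbf{Proof of Theorem \ref{main}.}
Replacing $\Phi$ by $\Phi\oplus I$ and extending $x,x^*,b$ by zeros, we may assume $l\ge s+k$. Let $S$ index the $s$ largest blocks of $x$, and let $T$ be its complement. Put $\sigma=\|x_{-\max(s)}\|_{2,\I}$ and $h=x^*-x$. We may assume $h\ne0$.

We first record what optimality gives. There is $r_0\in\R^M$ such that $\Phi^Tr_0$ is a subgradient of $\|\cdot\|_{2,\I}$ at $x^*$ and
\begin{align}\label{kkt}
2\rho\ip{r_0}{\Phi h}\le-\|r_0\|_2\|\Phi h\|_2^2 .
\end{align}
If $\Phi h=0$, then (\ref{kkt}) is trivial, and $r_0$ exists because $x^*$ minimizes the norm on $x^*+\ker\Phi$. If $\Phi h\ne0$, then $(x+x^*)/2$ is strictly feasible. The Karush--Kuhn--Tucker conditions then provide $r_0=\nu(b-\Phi x^*)$ with $\nu\ge0$, where $\|b-\Phi x^*\|_2=\rho$ unless $\nu=0$. Expanding $\|(b-\Phi x^*)+\Phi h\|_2^2=\|\xi\|_2^2\le\rho^2$ gives (\ref{kkt}).

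Next we fix a direction in each block, as is done with singular vectors in low-rank recovery \cite{OMFH}. Write $h[i]=H_i\zeta_i$ with $H_i\ge0$ and $\|\zeta_i\|_2=1$, and let $A$ have columns $\Phi[i]\zeta_i/\sqrt{1+\delta}$. Then (\ref{Q}) holds, $\|H\|_2=\|h\|_2$, and $AH=\Phi h/\sqrt{1+\delta}$. Apply Lemma \ref{round} with $f=H$ and $i=k$, and set $\omega=\sqrt\kappa\,w/\|w\|_{[k]}$. Since $\ip{QH}H\le\kappa\|w\|_{[k]}^2=\ip\omega H^2$, we have
\begin{align}\label{pyth}
\|h\|_2^2\le\|AH\|_2^2+\ip\omega H^2 .
\end{align}

Put $\tilde g_i=\ip{\Phi[i]^Tr_0}{\zeta_i}$. The subgradient property means that $\|\Phi[i]^Tr_0\|_2\le1$ and $\ip{\Phi[i]^Tr_0}{x^*[i]}=\|x^*[i]\|_2$. Thus $|\tilde g_i|\le1$ and
\[
\tilde g_iH_i\ge\|x^*[i]\|_2-\|x[i]\|_2\ge H_i-2\|x[i]\|_2 .
\]
Let $g=\tilde g_S+\one_T$. Then $g\ge\tilde g$ and $\ip{g-\tilde g}H\le2\sigma$.

Take $u$ and $\mu$ from Lemma \ref{cert}, and set $v=Au$ and $r=\mu\sqrt{(1+\delta)/s}\,r_0$. Then $A^Tr=\mu\tilde g/\sqrt s$. Because $u,H\ge0$, the two relations in (\ref{slack}) give
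\begin{align}\label{two}
\ip{v+r}v\le\ip\omega u,\qquad0\le\ip\omega H\le\ip{v+r}{AH}+\frac{2\mu\sigma}{\sqrt s}.
\end{align}
If $AH=0$, then (\ref{pyth}), (\ref{two}) and $\mu\le\chi\mu_0$ already prove (\ref{new}).

Otherwise let $a=AH/\|AH\|_2$ and $c=\|\Phi h\|_2/(2\rho)\in(0,1]$. By (\ref{kkt}), (\ref{two}) and Lemma \ref{cert}(ii), (iii), the hypotheses of Lemma \ref{geom} hold. Combining (\ref{pyth}) and (\ref{two}) with the triangle inequality in $\R^2$, we conclude that
\[
\|h\|_2\le\frac{2c\rho}{\sqrt{1+\delta}}\sqrt{1+\ip{v+r}a_+^2}+\frac{2\mu\sigma}{\sqrt s}\le\frac{K(p,q)}{\sqrt{1+\delta}}\,\rho+\frac{2\chi\mu_0\sigma}{\sqrt s}.
\]
This is (\ref{new}).\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
The hypothesis means $\theta\le2/5$, so $\eta\ge1/5$. Writing $p=\tan\phi$, we have
\begin{align*}
\frac{2p(q-p)}{1+p^2}&=q\sin2\phi+\cos2\phi-1\le\sqrt{1+q^2}-1=\frac1\eta-1\le4,\\
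\frac{(q-p)^2}{1+p^2}&\le\frac{(q-p_0)^2}{1+p_0^2}=\frac{\theta}{\eta^2}\le10 .
\end{align*}
Let $X=\tan\beta$, $Y=\tan\alpha$ and $Z=XY\in[0,1)$. The square of the expression in (\ref{K}) is
\[
\frac{4(1-Z)^2\big(1+X^2+(p+(q-p)Z)^2\big)}{(1+X^2)^2(1+Y^2)}\le4(1+p^2)\,\frac{(1-Z)^2(1+X^2+4Z+10Z^2)}{(1+X^2)^2(1+Y^2)}.
\]
In the last fraction, the denominator minus the numerator equals
\[
(X-Y)^2+X^2(X^2+2XY-Y^2)+16Z^3-10Z^4 .
\]
This is nonnegative if $Y\le2X$. If $Y>2X$, then $(X-Y)^2\ge Z/2$, and the expression is at least $Z(1/2-Z+6Z^2)\ge0$. So the supremum in (\ref{K}) is attained at $\alpha=\beta=0$. Finally, $(1+\delta)/(1+p^2)=1-\max\{1,2/t-1\}\delta$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{sharp}.}
It suffices to treat $d=1$. Indeed, $\Phi\otimes I_d$ has the same isometry constants as $\Phi$, and we can place $x$ and $b$ in the first coordinate of each block. Erasing the other coordinates preserves feasibility and does not increase the objective, so a scalar solution remains a solution. As in \cite{CZ,HWWZ}, our Gram matrices are multiples of rank-one perturbations of the identity.

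\emph{The constant $C_2$.} Let $n$ be the least odd integer with $n\ge s/\theta$. Choose $\Phi_0\in\R^{(n-1)\times n}$ with
\begin{align}\label{simplex}
\Phi_0^T\Phi_0=(1+\delta)(I-\one\one^T/n).
\end{align}
Its isometry constant of order $k$ is at most $\delta$, since $k/n\le\kappa$. Let $\rho=0$, and let $x$ be the indicator of $(n+1)/2$ coordinates. The kernel of $\Phi_0$ is spanned by $\one$, so the unique solution is $x^*=x-\one$. Therefore
\[
C_2\ge\frac{\sqrt{ns}}{(n+1)/2-s}\longrightarrow\frac{2\sqrt\theta}\eta\qquad(s\to\infty).
\]

\emph{The constant $C_1$.} We may use square matrices, because a direct sum with $\Phi_0$, with zero data on the new part, restores $M<N$. Let $|S|=s$, let $T$ be the set of remaining indices, now of any size, and put $g=\one_T-\one_S$. Let $A$ be symmetric positive definite and satisfy (\ref{Q}), and let $r=\mu_0A^{-1}g/\sqrt s$. Suppose that a unit vector $a$ satisfies $(A^{-1}a)_T\ge0$ and $\ip ra=-c\|r\|_2$ with $c>0$. We claim that
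\begin{align}\label{low}
C_1\sqrt{1+\delta}\ge2c\,\|A^{-1}a\|_2 .
\end{align}
To see this, take $\rho=\sqrt{1+\delta}$ and $\Phi=\rho A$. For large $\Lambda$ set
\[
x=-\Lambda\one_S,\qquad x^*=x+2cA^{-1}a,\qquad b=\Phi x^*+\rho\,r/\|r\|_2 .
\]
Then $\|b-\Phi x\|_2=\rho\big\|2ca+r/\|r\|_2\big\|_2=\rho$, and $x^*$ is feasible. Every feasible $x'$ satisfies $\ip r{\Phi x'}\ge\ip r{\Phi x^*}$, and hence $\|x'\|_1\ge\ip g{x'}\ge\ip g{x^*}=\|x^*\|_1$. So $x^*$ solves (\ref{P}). Since $x$ is $s$-sparse, (\ref{low}) follows.

First take $T=\emptyset$, $A^2=I-\bar\theta\,\one\one^T/s$ and $a=\one/\sqrt s$. Then (\ref{Q}) holds and $c=1$, so (\ref{low}) gives $C_1\sqrt{1+\delta}\ge2(1-\bar\theta)^{-1/2}=2\sqrt{1+p^2}$.

Next take $|T|=\lambda s$, where $\lambda\in(0,1/\theta-1)$ is rational and $s$ is a large multiple of the denominators of $\lambda$ and $t$. Let $\omega=\sqrt{\theta/s}\,\one$ and $A^2=I-\omega\omega^T$, so that (\ref{Q}) holds. Put $v=2\mu_0A\one_S/\sqrt s$ and $E=1-\theta(1+\lambda)>0$. Direct calculation gives
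\begin{gather*}
A(v+r)=\omega,\qquad\|v\|_2=q,\qquad\ip rv=-q(q-p_0),\\
A^{-2}g=g+\frac{\theta(\lambda-1)}{E}\one,\qquad\|r\|_2^2=\mu_0^2\Big(1+\lambda+\frac{\theta(\lambda-1)^2}{E}\Big).
\end{gather*}
The angle $\alpha$ between $-r$ and $v$ has $\cos\alpha=(q-p_0)/\|r\|_2$. This is a continuous function of $\lambda$, with limits $1$ and $0$ at the two ends of the interval. Rational $\lambda$ therefore produce a dense set of $\alpha\in(0,\pi/2)$. For such $\alpha$ and for $0\le\beta<\pi/2-\alpha$, let
\[
a=\frac{\sin(\alpha+\beta)}{\sin\alpha}\,\frac vq+\frac{\sin\beta}{\sin\alpha}\,\frac r{\|r\|_2}.
\]
This is a unit vector at angle $\beta$ from $v$ and at angle $\alpha+\beta$ from $-r$. On $T$, the vector $A^{-1}v$ vanishes and $A^{-2}g$ equals $\eta/E>0$, so $(A^{-1}a)_T\ge0$. Moreover,
\[
\|A^{-1}a\|_2^2=1+\ip\omega{A^{-1}a}^2=1+\ip{v+r}a^2=1+\big(p_0\cos\beta+(q-p_0)\sin\beta\tan\alpha\big)^2 .
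\]
Taking the supremum in (\ref{low}) yields $C_1\sqrt{1+\delta}\ge K(p_0,q)$.\qed

\section{Conclusions}

We have lowered both error constants of \cite{HWWZ} on the whole range $\delta_{ts|\I}<t/(4-t)$, for arbitrary signals and block lengths. For large $s$, the coefficient of the sparsity defect is optimal for every $t\le4/3$. The noise coefficient is optimal when $t\le1$ or $\delta\le t/(5-t)$, and its leading term at the threshold is optimal for every $t\le4/3$. Two questions remain open: the exact noise coefficient when $t>1$ and $\delta>t/(5-t)$, and whether $\chi$ can always be replaced by $1$.

\bigskip
\noindent{\bf Appendix}

\noindent\textbf{Proof of Remarks \ref{r1} and \ref{r2}.}
We have
\[
2\cos(\alpha+\beta)\sin\beta\tan\alpha=\big(\sin(\alpha+2\beta)-\sin\alpha\big)\tan\alpha\le(1-\sin\alpha)\tan\alpha,
\]
with equality when $\alpha+2\beta=\pi/2$. With $X=\sin\alpha$, the square of the right side is $X^2(1-X)/(1+X)$. Its maximum is $\gamma_*^2$, attained at $X=(\sqrt5-1)/2$. Together with the triangle inequality in $\R^2$, this proves (\ref{sandwich}). As $\eta\to0$ we have $\eta q\to1$ and $p<\sqrt2$, so $\eta K(p,q)\to\gamma_*$.

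If $\theta\le2/5$, Corollary \ref{cor} gives $\eta K(p,q)=2\eta(1-\bar\theta)^{-1/2}<2$, because $\eta<1-\bar\theta$. If $\theta>2/5$, then (\ref{sandwich}) and $\eta q\le1$ give $\eta K(p,q)\le2\sqrt3/5+\gamma_*<1$. Thus $K(p,q)<2/\eta$ in all cases, and in particular the noise constant of (\ref{old}) is improved.

Since $1+2\theta\ge2\sqrt{2\theta}$, the second constant in (\ref{old}) is at least $(1+\sqrt\eta)\,2\sqrt\theta/\eta$. Also $\chi<1+\sqrt\eta$, because $\chi\le29/27$ and $\chi>1$ occurs only when $\eta>1/3$. So the second constant is improved as well.

Finally, take $\Phi_0$ from (\ref{simplex}) and $|S|=s$. Let $x=-\one_S/s$, $x'=\one_{S^c}/(n-s)$, $b=\Phi_0(x+x')/2$ and $\rho=\|\Phi_0(x'-x)\|_2/2$. Both $x$ and $x'$ are feasible, their $l_1$ norms are equal, and
\[
\frac{\|x'-x\|_2}{\rho}=\frac{2}{(1-2s/n)\sqrt{1+\delta}}\longrightarrow\frac2{\eta\sqrt{1+\delta}}\qquad(s\to\infty).
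\]
This proves the lower bound in Remark \ref{r2}.\qed

\end{document}
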